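# Inventory competition in a multi channel distribution system: A short proof of a corrected Nash equilibrium theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoseininia, Didehvar and Seyyed Esfahani (2009) state that the stocking game between a manufacturer and $n$ retailers has exactly one pure Nash equilibrium under a condition on profit margins. We show that this is false for every $n\ge2$: under their hypotheses there may be no pure equilibrium, or at least three. We then give a short proof of a corrected theorem for independent demands with continuous, strictly increasing distribution functions. Existence holds under a stronger margin condition. Uniqueness holds if, in addition, the original condition and one inequality on the substitution rates for each retailer are satisfied. For one retailer the added conditions are automatic. The proof compares events and uses no densities or second derivatives.

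**Keywords:** Inventory competition, Substitution, Nash equilibrium, Counterexample.

## 1. Introduction

A manufacturer who runs her own store alongside independent retailers does not always lose a sale when her shelf is empty. Some customers move to a retailer, and she earns the wholesale margin on what they buy. Her stocking problem is therefore not an ordinary newsvendor problem, and the usual results on competing newsvendors do not apply to it directly.

Hoseininia, Didehvar and Seyyed Esfahani (2009), hereafter HDS, study this game with any number of retailers. Their main theorem (their Propositions 1 and 2) asserts that a pure Nash equilibrium exists under a margin condition C1 and is unique under a stronger condition C2.

Our aim was a simpler proof of that theorem at full strength. **No such proof is possible, because both assertions fail with two retailers.** We prove this by explicit examples, and we prove a corrected theorem for every $n$ under the additional conditions C1\* and T of Section 4. The corrected theorem has exactly the original hypotheses when $n=1$, and also for any $n$ when only the manufacturer's customers switch channels.

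The proof rests on one observation. If a channel raises its stock by at least as much as its demand can rise, it still meets demand in every outcome in which it did so before. This gives both the concavity needed for existence and the comparison needed for uniqueness. The only outside result used is Brouwer's theorem, that a continuous map of a compact box in Euclidean space into itself has a fixed point.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the corrected theorem and the counterexamples, and Section 5 concludes. The proofs are in the appendices.

## 2. Literature review

Parlar (1988) proves existence and uniqueness of equilibrium for two newsvendors whose customers substitute after a stock-out. Lippman and McCardle (1997) study competing newsvendors who share industry demand through splitting rules. Netessine and Rudi (2003) treat any number of products with fixed substitution rates. They obtain uniqueness by a contraction argument, from bounds on the row or column sums of the rates. Our Lemma 1 is a version of their idea without derivatives. Cachon and Netessine (2004) survey the standard methods for existence and uniqueness in such games. Boyaci (2005) includes the wholesale margin and proves existence and uniqueness for a manufacturer with one retailer, so in that case our contribution is only the proof.

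HDS extend Boyaci's model to $n$ retailers. The model, the first order conditions and conditions C1 and C2 below are taken from them. Their argument has two gaps.

- The density inequality behind their equation (11) accounts for the customers that one retailer sends to the manufacturer, but not for those sent by the other retailers.
- Their equation (18) tests a quadratic form only on positive vectors. This does not establish negative definiteness, as $-x^2-4xy-y^2$ shows.

We know of no earlier correction of their theorem.

## 3. Modeling assumptions and notations

Channel $0$ belongs to the manufacturer. The index $i$ always denotes a retailer, $1\le i\le n$, while $j$ and $k$ range over all channels unless restricted. The production cost, wholesale prices and selling prices satisfy $0\le c<w_i<p_i$ and $c<p_0$. Channel $j$ has holding cost $h_j>0$ and chooses a base stock level $S_j\ge0$.

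As in HDS (see the text after their equation (1), and their equation (9)), the primary demands $X_0,\dots,X_n$ are independent. Their distribution functions $F_j$ are continuous, vanish at $0$, and are strictly increasing on $[0,\infty)$.

A fraction $\alpha_{jk}\ge0$ of the unmet primary demand of channel $j$ moves to channel $k$, with $\alpha_{jj}=0$. We assume that

$$\sum_j\alpha_{jk}\le1\ \text{ for all }k,\qquad\text{or}\qquad\sum_k\alpha_{jk}\le1\ \text{ for all }j. \tag{1}$$

HDS print the first normalization, while the meaning of the rates suggests the second. Our proofs cover either one, and our counterexamples satisfy both.

The total demand at channel $j$ is

$$D_j=X_j+\sum_k\alpha_{kj}(X_k-S_k)^+ .$$

We abbreviate

$$a=p_0-c,\qquad A=a+h_0,\qquad \beta_i=\alpha_{0i}(w_i-c),\qquad q_i=\frac{p_i-w_i}{p_i-w_i+h_i}.$$

The expected profits, equations (2) and (3) of HDS, are

$$\Pi_0=aS_0-A\,E(S_0-D_0)^++\sum_i(w_i-c)\,E\min(S_i,D_i),$$

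$$\Pi_i=(p_i-w_i+h_i)\big[q_iS_i-E(S_i-D_i)^+\big].$$

## 4. Analysis

### 4.1. The Nash game and the Nash equilibrium

All channels choose their levels at the same time. HDS claim existence under the first of the following conditions and uniqueness under the second.

*Condition C1.* $A>\sum_i\beta_i$.

*Condition C2.* $a>\sum_i\beta_i$.

For a profile $S$, put

$$u_j=P(D_j\le S_j),\qquad v_i=P(D_i\le S_i,\ X_0>S_0).$$

Up to positive constant factors, the marginal profits $\partial\Pi_j/\partial S_j$ are

$$g_0=a-Au_0-\sum_i\beta_iv_i,\qquad g_i=q_i-u_i. \tag{2}$$

Indeed, the integrands are Lipschitz in $S$, and the ties $D_j=S_j$ and $X_0=S_0$ have probability zero. Dominated convergence therefore gives (2) and the continuity of $g$.

Call $S$ *stationary* if $g_j\le0$ for every $j$, with equality whenever $S_j>0$. Every equilibrium is stationary. Since $u_j=0$ when $S_j=0$, a stationary profile satisfies

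$$S_i>0\quad\text{and}\quad F_i(S_i)\ge u_i=q_i\qquad\text{for every retailer }i. \tag{3}$$

Under C2 it also has $S_0>0$. Stationarity then means $g=0$, which is system (6) of HDS.

When two profiles $S$ and $S'$ are compared, a prime marks a quantity evaluated at $S'$, and

$$\delta=S'-S,\qquad \Delta=F_0(S_0')-F_0(S_0).$$

**Lemma 1.**

a. Every nonzero vector $d\ge0$ has a coordinate $j$ with $d_j>0$ and $d_j\ge\sum_k\alpha_{kj}d_k$.

b. If $\delta_j\ge\sum_k\alpha_{kj}|\delta_k|$, then

$$u_j'-u_j\ \ge\ \big(F_j(S_j')-F_j(S_j)\big)\prod_{k:\,\alpha_{kj}>0}F_k(S_k').$$

The product is the probability that no channel sends customers to $j$. It shows how C1 should be corrected. Let $\rho_i$ be the product of the $q_k$ over all retailers $k\ne i$ with $\alpha_{k0}>0$, an empty product being $1$.

*Condition C1\*.* $A>\sum_i\beta_i/\rho_i$.

**Lemma 2.** Assume C1\*. Suppose that $\delta_0>0$, that $\delta_0\ge\sum_k\alpha_{k0}|\delta_k|$, and that every retailer satisfies $F_i(S_i')\ge q_i$ and

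$$v_i-v_i'\le\Delta\,F_i(S_i'). \tag{4}$$

Then $g_0'<g_0$.

**Proposition 1.** Under C1\*, a pure Nash equilibrium exists, and the equilibria are exactly the stationary profiles.

For uniqueness we also limit the manufacturer's influence on a retailer through the other retailers to half of her direct influence.

*Condition T.* $\displaystyle\sum_{k\ge1}\alpha_{0k}\alpha_{ki}\le\tfrac12\alpha_{0i}$ for every retailer $i$.

**Proposition 2.** Under C1\*, C2 and T, the pure Nash equilibrium is unique.

None of these conditions involves the demand distributions.

- Condition C1\* is the same as C1 when $n=1$, or when no retailer's customers switch to the manufacturer.
- Condition T holds when customers do not switch between retailers, and in particular when $n=1$. It also holds when all rates between distinct channels equal a common value $\alpha$ with $(n-1)\alpha\le\frac12$.

Since C2 implies C1, for $n=1$ we obtain existence under C1 and uniqueness under C2.

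### 4.2. Counterexamples under the original conditions

**Proposition 3.** For every $n\ge2$ there is an instance of the model that satisfies C1 and C2 and has no pure Nash equilibrium.

**Proposition 4.** For every $n\ge2$ there is an instance of the model that satisfies C1, C1\* and C2 and has at least three pure Nash equilibria.

In both instances the demands are independent and have densities that are positive on $(0,\infty)$. Thus C1\* cannot be replaced by C1 or C2 in Proposition 1, and T cannot be deleted from Proposition 2.

## 5. Conclusion and future work

With several retailers, conditions C1 and C2 guarantee neither existence nor uniqueness of a pure equilibrium. A comparison of events proves existence under C1\*, and uniqueness under C1\*, C2 and T.

These conditions are sufficient, and we do not claim that they are the weakest possible. Natural next questions are the best constant in T and the case of dependent demands. We have not treated the Stackelberg results of HDS. Their proof of Stackelberg uniqueness uses the same concavity claim as their existence proof, so it also needs to be re-examined.

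## Appendices

### Appendix A: Nash equilibrium

**Proof of Lemma 1.** (a) This is the usual maximum principle for substochastic matrices. Under the first alternative in (1), take a largest coordinate of $d$. Under the second, the numbers $d_j-\sum_k\alpha_{kj}d_k$ have a nonnegative sum over $\{j:d_j>0\}$, so one of them is nonnegative.

(b) We have $D_j'\le D_j+\sum_k\alpha_{kj}|\delta_k|\le D_j+\delta_j$. Hence $D_j\le S_j$ implies $D_j'\le S_j'$. Moreover, on the event

$$\{S_j<X_j\le S_j',\ \text{ and } X_k\le S_k'\text{ whenever }\alpha_{kj}>0\}$$

we have $D_j>S_j$ but $D_j'=X_j\le S_j'$. The probability of this event is the stated bound. ∎

**Proof of Lemma 2.** For each $i$, Lemma 1(b) gives $u_0'-u_0\ge\rho_i\,\Delta\,F_i(S_i')>0$. By (4), $v_i-v_i'\le(u_0'-u_0)/\rho_i$. Hence

$$g_0'-g_0\le-\Big(A-\sum_i\beta_i/\rho_i\Big)(u_0'-u_0)<0.\qquad∎$$

**Proof of Proposition 1.** Choose $K$ with

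$$P(X_0+\dots+X_n\le K)>\max(a/A,\,q_1,\dots,q_n). \tag{5}$$

Since $D_j\le X_0+\dots+X_n$, we have $g_j<0$ whenever $S_j\ge K$. We use the standard projection argument for variational inequalities (cf. Hartman and Stampacchia, 1966). The map sending $S$ to the point of $[0,K]^{n+1}$ nearest to $S+g(S)$ has a fixed point by Brouwer's theorem. No coordinate of that point equals $K$, so it is stationary.

It remains to show that every stationary profile is an equilibrium. Each retailer is optimizing, because $g_i$ is nonincreasing in $S_i$. Keep the retailers' levels fixed and compare any two levels $S_0<S_0'$ of the manufacturer. Then $X_i\le D_i'\le D_i$. An outcome counted in $v_i$ but not in $v_i'$ therefore has $S_0<X_0\le S_0'$ and $X_i\le S_i$, which gives (4). By (3) and Lemma 2, $g_0$ is strictly decreasing in $S_0$. So the manufacturer is optimizing too. ∎

**Proof of Proposition 2.** Suppose that $S\ne S'$ are equilibria. By C2, all their coordinates are positive and $g=g'=0$. We verify the hypotheses of Lemma 2, which will contradict $g_0=g_0'$.

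*Step 1: the manufacturer's change controls the others.* Since $u_i=u_i'$, Lemma 1(b) gives

$$|\delta_i|<\sum_k\alpha_{ki}|\delta_k|\qquad\text{whenever }\delta_i\ne0. \tag{6}$$

(Exchange the two profiles if $\delta_i<0$.) Lemma 1(a), applied to $d_j=|\delta_j|$, must therefore select $j=0$. Naming the profiles suitably, we get $\delta_0>0$ and $\delta_0\ge\sum_k\alpha_{k0}|\delta_k|$.

Next take $d_0=0$ and $d_i=(|\delta_i|-2\alpha_{0i}\delta_0)^+$. If $d_i>0$, then (6) and T give

$$d_i<-\alpha_{0i}\delta_0+\sum_{k\ge1}\alpha_{ki}(2\alpha_{0k}\delta_0+d_k)\le\sum_k\alpha_{ki}d_k .$$

By Lemma 1(a), $d=0$. Using T once more,

$$\sum_{k\ge1}\alpha_{ki}|\delta_k|\le\alpha_{0i}\delta_0. \tag{7}$$

*Step 2: inequality (4).* Fix $i$. Let

$$Y_i=X_i+\sum_{k\ge1}\alpha_{ki}(X_k-S_k)^+$$

be the demand at $i$ without the manufacturer's customers, and put $\theta_i=P(Y_i\le S_i)\le F_i(S_i)$. By independence,

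$$v_i=q_i-F_0(S_0)\,\theta_i. \tag{8}$$

If $\theta_i'\le\theta_i$, then (8) gives $v_i-v_i'\le\Delta\theta_i'$.

If $\theta_i'>\theta_i$, the variable $W=(S_i'-Y_i')-(S_i-Y_i)$ is positive for some outcome. Each difference $(X_k-S_k)^+-(X_k-S_k')^+$ lies between $0$ and $\delta_k$. By (7), any two values of $W$ thus differ by at most $\alpha_{0i}\delta_0$, so $W+\alpha_{0i}\delta_0>0$ for all outcomes. On $\{X_0>S_0'\}$ this says that $S_i'-D_i'>S_i-D_i$. Consequently

$$v_i-v_i'\le P(S_0<X_0\le S_0',\ D_i\le S_i)\le\Delta\theta_i\le\Delta\theta_i'.$$

In both cases (4) holds. Together with (3) and Step 1, Lemma 2 gives $g_0'<g_0$, a contradiction. ∎

### Appendix B: Counterexamples

It suffices to take $n=2$, since further retailers can be added with no substitution to or from them.

In each example we first compute with independent discrete demands $X_j$, each with an atom at $0$. We then pass to $X_j+\varepsilon E_j$, where the $E_j$ are standard exponential variables, independent of each other and of the $X_j$. For $\varepsilon>0$ these demands have positive densities on $(0,\infty)$ and satisfy all the assumptions of Section 3.

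Call $z$ a *strict $q$-quantile* of $D$ if $P(D<z)<q<P(D\le z)$. We use two immediate facts. A strict $q_i$-quantile of $D_i$ is retailer $i$'s only best response, by the signs of the one-sided derivatives of the concave function $\Pi_i$. Also, if random variables converge to $D$ in distribution, their $q$-quantiles converge to a strict $q$-quantile of $D$ whenever there is one.

**Proof of Proposition 3.** Let $\alpha_{01}=\alpha_{12}=\alpha_{20}=1$, with all other rates zero. Take

$$c=0,\qquad w_1=w_2=20,\qquad (p_0,p_1,p_2)=(25,27,21),\qquad (h_0,h_1,h_2)=(15,1,10).$$

Then $a=25$, $A=40$, $\beta_1=20$ and $\beta_2=0$, so C1 and C2 hold. Also $q_1=7/8$ and $q_2=1/11$. The discrete demands are as follows.

| Demand | Values | Probabilities |
|---|---|---|
| $X_0$ | $0,\ 3$ | $0.5,\ 0.5$ |
| $X_1$ | $0,\ 3,\ 6$ | $0.8,\ 0.1,\ 0.1$ |
| $X_2$ | $0,\ 4$ | $0.1,\ 0.9$ |

Suppose that $S$ is an equilibrium of the discrete game, and put $m=\min(S_0,3)$. Then $D_1=X_1+(3-m)\mathbf 1\{X_0=3\}$, and

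$$P(D_1<6-m)\le0.85<q_1<0.9\le P(D_1\le6-m).$$

So $S_1=6-m$. It follows that $D_2=X_2+m\mathbf 1\{X_1=6\}$, and

$$P(D_2<m)\le0.09<q_2<0.1=P(D_2\le m).$$

So $S_2=m$. Hence $D_0$ takes the values $0,\ 3,\ 4-m,\ 7-m$ with probabilities $0.05,\ 0.05,\ 0.45,\ 0.45$.

Let $\pi(s)$ be the manufacturer's profit from stocking $s$ against these fixed retailer levels. Her income from retailer 2 does not depend on $s$. Her income from retailer 1 is $20E\min(6-m,\,X_1+(X_0-s)^+)$, whose right derivative is $-8\cdot\mathbf 1\{s<3\}-\mathbf 1\{m\le s<3\}$. Adding $25-40P(D_0\le s)$, we find that the right derivative of $\pi$ is

$$15+6\cdot\mathbf 1\{s\ge3\}-\mathbf 1\{m\le s<3\}-18\cdot\mathbf 1\{s\ge4-m\}-18\cdot\mathbf 1\{s\ge7-m\}.$$

In every case she has a profitable deviation.

- If $S_0<2$, the right derivative at $S_0$ is $14$.
- If $2\le S_0<3$, the derivative is $-4$ on $[m,3)$ and $3$ on $[3,7-m)$. Thus $\pi(7-m)-\pi(S_0)=-4(3-m)+3(4-m)=m>0$.
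- If $S_0\ge3$, the derivative is $-3$ on $[1,3)$, $3$ on $[3,4)$ and $-15$ afterwards. Thus $\pi(S_0)\le\pi(4)=\pi(1)-3$.

So the discrete game has no pure equilibrium.

Now suppose that the perturbed games had equilibria along a sequence $\varepsilon\to0$. A number $K$ satisfying (5) for $\varepsilon=1$ satisfies it for all smaller $\varepsilon$. The equilibria therefore lie eventually in $[0,K]^3$, and a subsequence converges. Realized profits are Lipschitz in the demand vector, uniformly in $S$, so the expected profits converge uniformly to those of the discrete game, which are continuous. The limit profile is then an equilibrium of the discrete game, which is impossible. Hence there is no pure equilibrium for any sufficiently small $\varepsilon>0$. ∎

**Proof of Proposition 4.** Let $\alpha_{01}=\alpha_{12}=\frac12$ and $\alpha_{02}=\frac18$, with all other rates zero. Take

$$c=0,\qquad w_1=w_2=160,\qquad (p_0,p_1,p_2)=(200,200,190),\qquad (h_0,h_1,h_2)=(163,60,10).$$

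Then $a=200$, $A=363$, $\beta_1=80$, $\beta_2=20$ and $\rho_1=\rho_2=1$, so C1, C1\* and C2 hold. Also $q_1=2/5$ and $q_2=3/4$. The discrete demands are as follows.

| Demand | Values | Probabilities |
|---|---|---|
| $X_0$ | $0,\ 48$ | $0.5,\ 0.5$ |
| $X_1$ | $0,\ 32$ | $0.5,\ 0.5$ |
| $X_2$ | $0,\ 13$ | $0.8,\ 0.2$ |

Fix $\varepsilon>0$. Given $S_0=s>0$, solve $u_1=q_1$ for $S_1$, and then $u_2=q_2$ for $S_2$. Each $u_i$ is continuous in $S$ and runs from $0$ to $1$ as $S_i$ grows, strictly increasing by Lemma 1(b). The solutions are therefore positive, unique and continuous in $s$. Let $\psi_\varepsilon(s)$ be the value of $g_0$ at the resulting profile. By Proposition 1, every zero of the continuous function $\psi_\varepsilon$ gives an equilibrium.

We compute the limits as $\varepsilon\to0$ at $s=16$ and $s=32$. In the discrete game, $D_1$ is uniform on $\{0,t,32,32+t\}$ with $t=(48-s)/2$. Its strict $q_1$-quantile is $S_1=t$. Then $D_2$ is $X_2$ plus two independent overflows, each of which is zero with probability $\frac12$. The next table identifies its strict $q_2$-quantile $S_2$.

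| $s$ | $S_1$ | Overflow from 0 | Overflow from 1 | $S_2$ | $P(D_2<S_2)$ | $P(D_2\le S_2)$ | $\theta_2$ |
|---|---|---|---|---|---|---|---|
| 16 | 16 | 0 or 4 | 0 or 8 | 12 | 0.60 | 0.80 | 0.8 |
| 32 | 8 | 0 or 2 | 0 or 12 | 14 | 0.65 | 0.85 | 0.9 |

In both rows $F_0(s)=\theta_1=\frac12$. The perturbed retailer levels converge to the tabulated ones. Since $s$ is not an atom of $X_0$, and $S_i$ is not an atom of $Y_i$, the perturbed values of $F_0(s)$, $\theta_1$ and $\theta_2$ converge as well. Here $u_0=F_0(s)$, so (2) and (8) give

$$\psi_\varepsilon(s)\ \longrightarrow\ 200-\tfrac{363}{2}-80\big(\tfrac25-\tfrac14\big)-20\big(\tfrac34-\tfrac12\theta_2\big)=10\,\theta_2-8.5 .$$

Thus $\psi_\varepsilon(16)<0<\psi_\varepsilon(32)$ for all small $\varepsilon$. By (2), also

$$100-363F_0(s)\le\psi_\varepsilon(s)\le200-363F_0(s).$$

So $\psi_\varepsilon$ is positive near $0$ and negative for large $s$. It has a zero in each of $(0,16)$, $(16,32)$ and $(32,\infty)$, and these give three distinct equilibria. ∎
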